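\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\usepackage{mathtools}

\title{Polynomial Termination is Undecidable for One Rule, One Symbol and One Variable}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{One Rule, One Symbol and One Variable}
\authorrunning{Claude}
\Copyright{Claude}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\mul}{mul}

\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
It is known to be undecidable whether a single term rewrite rule can be
oriented by a polynomial interpretation over the naturals, the rationals or the
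reals. We show that all three problems, with no bound on the degree, remain
undecidable for terminating rules built from one binary function symbol and one
variable. The arity cannot be lowered: for a single string rewrite rule over any
alphabet, all three problems are decidable. For linear interpretations over the
naturals, orienting a rule with one variable and one symbol of arity
$k \geqslant 2$ is exactly as hard as solving a polynomial inequality in $k$
positive integers, and hence undecidable for $k \geqslant 9$.
\end{abstract}

\section{Introduction}

Mitterwallner and Middeldorp~\cite{MM22} proved that no algorithm decides
whether a finite term rewrite system (TRS) is compatible with a polynomial
interpretation over $\NN$. Together with Thiemann~\cite{MMT23} they reached the
same conclusion for linear interpretations over $\NN$, already for one rule, and
for polynomial interpretations over $\QQ$ and $\RR$. The strongest results we
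know of are those of \cite{MMT24,TMM24}, where one rule suffices in all these
cases. The reductions start from a Diophantine problem and give every unknown a
variable or a function symbol of its own, on top of several auxiliary symbols.
The number of symbols or variables is thus tied to the number of unknowns for
which Hilbert's tenth problem is undecidable.

We ask how far the rule can be simplified, and obtain the following answers.
\begin{enumerate}
\item
Polynomial termination over $\NN$, $\QQ$ and $\RR$ is undecidable for one rule
with \emph{one binary symbol and one variable}, even if the rule is known to
terminate (\Cref{sec:binary}). An instance is just a pair of unlabelled binary
trees, and the object sought is a single bivariate polynomial of arbitrary
degree.
\item
For linear interpretations over $\NN$ the tie to the number of unknowns cannot be
cut. With one rule, one variable and one symbol of arity $k \geqslant 2$, the
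problem is equivalent to solving a polynomial inequality in $k$ positive integers
(\Cref{sec:linear}).
\item
Polynomial termination over $\NN$, $\QQ$ and $\RR$ is decidable for one string
rewrite rule (\Cref{sec:strings}). So over a signature without constants, the
one-rule problem is decidable exactly if all symbols are unary.
\end{enumerate}

The idea of computing with degrees instead of coefficients comes from
\cite{MMT23}. There, auxiliary rules force an auxiliary symbol to add degrees. We
have no room for such rules or symbols. Instead we use the fact, familiar from
tropical geometry, that the degree of a term is determined by the Newton polygon
of the interpretation. Since the vertices of the polygon are lattice points, the
degree of a suitable term is an affine function of the degrees of its small
subterms, with slopes given by coordinates of vertices. This yields addition, and
multiplication by unknown integers. A polygon can have any number of vertices, so
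one symbol can hold any number of unknowns. For unary symbols the role of degrees
and leading coefficients was studied by Cropper and Martin~\cite{CM01}, who
classify the orders induced by polynomial interpretations. Our decision procedure
starts from the same two invariants.

By Matiyasevich's theorem~\cite{M70} it is undecidable whether a polynomial with
integer coefficients has an integer zero. To obtain terminating rules we use the
following variant.

\begin{lemma}
\label{lem:H10}
No algorithm solves this problem: \\
\begin{tabular}[t]{@{\quad}ll}
instance: & a polynomial $H \in \ZZ[z_1,\dots,z_n]$ that has a zero in $\RR^n$ \\
question: & does $H$ have a zero in $\ZZ^n$?
\end{tabular}
\end{lemma}

\begin{proof}
Multiplying an arbitrary polynomial by $2z_1 - 1$ gives it a real zero and does
not change its integer zeros.
\end{proof}

\section{Undecidability for One Binary Symbol}
\label{sec:binary}

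We use the standard definitions~\cite{NM14}. Let $\KK \in \{\NN,\QQ,\RR\}$. An
\emph{interpretation over $\KK$} consists of a positive $\delta \in \KK$, with
$\delta = 1$ for $\NN$, and a polynomial for every function symbol, with
coefficients in $\KK$ (in $\ZZ$ for $\NN$). On arguments from
$\KK_{\geqslant 0}$ the polynomials must be non-negative and \emph{monotone}:
raising one argument by at least $\delta$ raises the value by at least $\delta$.
We write $[t]$ for the polynomial of a term $t$. A rule $\ell \to r$ is
\emph{oriented} if $[\ell] \geqslant [r] + \delta$ on $\KK_{\geqslant 0}$, and
\emph{polynomially terminating over $\KK$} if some interpretation over $\KK$
orients it.

Call a polynomial in $x_1,\dots,x_k$ \emph{plain} if it is $x_1 + \dots + x_k$
plus a polynomial with coefficients in $\NN$. Plain polynomials form an
interpretation over each $\KK$, with $\delta = 1$. For a univariate polynomial
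$U$ we write $U \succ 0$ if $U \neq 0$ and its leading coefficient is positive.
An oriented rule in one variable satisfies $[\ell] - [r] \succ 0$. The well-known
translation of interpretations (see e.g.\ \cite{CMTU05}) gives a converse.

\begin{lemma}
\label{lem:shift}
Let $\ell \to r$ be a rule in one variable without constants. Suppose that
$[\ell] - [r] \succ 0$ for an interpretation by plain polynomials. For all
sufficiently large $c \in \NN$, replacing each of these polynomials $f$ by
$f(x_1+c,\dots,x_k+c) - c$ gives plain polynomials that orient the rule over
$\NN$, $\QQ$ and $\RR$.
\end{lemma}

\begin{proof}
The new polynomials are plain, and they interpret a term $t$ as $[t](x+c) - c$.
So $U = [\ell] - [r]$ becomes $U(x+c)$. By Taylor's formula, for large $c$ the
coefficients of $x^0,\dots,x^{\deg U}$ in $U(x+c)$ are positive integers.
\end{proof}

\begin{lemma}
\label{lem:diff}
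Let $G, U, V \succ 0$ be non-constant and $V - U \succ 0$. Then
$G(V) - G(U) \succ 0$, and its degree is $(\deg G - 1)\deg V + \deg(V-U)$.
\end{lemma}

\begin{proof}
We have $\deg U \leqslant \deg V$. For $G = x^k$ the claim follows from
$V^k - U^k = (V-U)(V^{k-1} + V^{k-2}U + \dots + U^{k-1})$. The resulting degree
increases strictly with $k$, so in general the leading monomial of $G$ decides.
\end{proof}

For the rest of this section, terms are built from a binary symbol $\ff$ and the
variable $x$. We abbreviate $\ff(t,t)$ to $\dd(t)$, and write $\hgt(t)$ for the
height of $t$, where $\hgt(x) = 0$. We first describe the degree of a term. Real
exponents are admitted for the sake of \Cref{lem:omega}.

\begin{definition}
An \emph{exponent set} is a finite set $S \subseteq \RR_{\geqslant 0}^2$ that
contains a point $(a,b)$ with $a \geqslant 1$. It determines the numbers
\[
A = \max_{(a,b) \in S} a \qquad\quad
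J = \max_{(A,b) \in S} b \qquad\quad
D = \max_{(a,b) \in S} (a+b)
\]
and a number $\nm{t}$ for every term $t$:
\[
\nm{x} = 1 \qquad\quad
\nm{\ff(s,t)} = \max_{(a,b) \in S} \bigl(a\nm{s} + b\nm{t}\bigr)
\]
\end{definition}

Note that $A \geqslant 1$, $D \geqslant A + J$, $\nm{\dd(t)} = D\nm{t}$ and
$1 \leqslant \nm{t} \leqslant D^{\hgt(t)}$. If an interpretation assigns the
polynomial $f(x,y)$ to $\ff$, then its exponent set consists of the pairs $(a,b)$
such that $x^ay^b$ has a non-zero coefficient in $f$. This is indeed an exponent
set, because $f$ depends on $x$. Negative coefficients cause no cancellation of
leading terms.

\begin{lemma}
\label{lem:degree}
For every interpretation over $\KK$ and every term $t$ we have $[t] \succ 0$ and
$\deg [t] = \nm{t}$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t = x$ being clear. Let $t = \ff(t_1,t_2)$,
and let $\alpha x^u$ and $\beta x^v$ be the leading terms of $[t_1]$ and $[t_2]$.
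So $\alpha,\beta > 0$, $u = \nm{t_1}$ and $v = \nm{t_2}$. Let $\varphi \neq 0$ be
the part of $f$ formed by the monomials $x^ay^b$ with $au + bv = \nm{t}$. Then
$\deg [t] \leqslant \nm{t}$, and the coefficient of $x^{\nm{t}}$ in $[t]$ is
$\varphi(\alpha,\beta)$. For real $\xi,\eta > 0$ we have
\[
\varphi(\xi,\eta) = \lim_{\lambda \to \infty} \lambda^{-\nm{t}}
f\bigl(\delta\lfloor \lambda^u\xi/\delta \rfloor,
\delta\lfloor \lambda^v\eta/\delta \rfloor\bigr)
\]
On $\delta\NN \times \delta\NN$ the polynomial $f$ is non-negative and increasing
in both arguments. Hence $\varphi$ is non-negative and weakly increasing on
$\RR_{>0}^2$. If $\varphi(\alpha,\beta) = 0$ then $\varphi$ vanishes on
$(0,\alpha] \times (0,\beta]$, contradicting $\varphi \neq 0$. So
$\varphi(\alpha,\beta) > 0$.
\end{proof}

Fix $n \geqslant 1$. We extract $n+1$ unknowns from an exponent set by comparing
left combs with complete trees.

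\begin{definition}
Let $p_0 = \dd(x)$, $p_{k+1} = \ff(p_k,x)$ and $q_k = \dd^{k+1}(x)$. Among the
points $(a,b) \in S$ that maximize $a\nm{p_k} + b\nm{q_k}$, let $(a_k,b_k)$ be
the one with the largest first coordinate. We call $S$ \emph{separated} if, for
each of the linear forms
\[
(a,b) \mapsto a \qquad\text{and}\qquad
(a,b) \mapsto a\nm{p_k} + b\nm{q_k} \quad (0 \leqslant k \leqslant n)
\]
every non-maximal value on $S$ is at least $1$ below the maximum.
\end{definition}

Every exponent set $S \subseteq \NN^2$ is separated. Since $\hgt(p_k) = k+1$, we
always have $\nm{p_k} \leqslant D^{k+1} = \nm{q_k}$.

\begin{example}
For $f = x^3y + xy^2 + x + y$ we have $A = 3$, $J = 1$ and $D = 4$. The pairs
$(\nm{p_k},\nm{q_k})$ for $k = 0,\dots,3$ are $(4,4)$, $(13,16)$, $(40,64)$ and
$(121,256)$. Thus $a_0 = a_1 = a_2 = 3$ and $a_3 = 1$.
\end{example}

Arithmetic is performed by the following terms, where $0 \leqslant k \leqslant n$:
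\begin{align*}
\add_m(s,s') &= \ff(\ff(\dd^m(x),s),s') &
\mul_{k,m}(s) &= \ff(\ff(\dd^m(p_k),s),\ff(\dd^m(q_k),x))
\end{align*}

\begin{lemma}
\label{lem:arith}
Let $S$ be separated and $m \geqslant \max(\hgt(s),\hgt(s')) + 2$. Then
\begin{enumerate}
\item
$\nm{\ff(w,s)} = A\nm{w} + J\nm{s}$ for every term $w$ with
$\nm{w} \geqslant D\nm{s}$,
\item
$\nm{\add_m(s,s')} = A^2D^m + AJ\nm{s} + J\nm{s'}$, and
\item
$\nm{\mul_{k,m}(s)} = AD^m\nm{\ff(p_k,q_k)} + a_kJ\nm{s} + b_kJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $(a,b) \in S$ with $a < A$ satisfies
$a\nm{w} + b\nm{s} \leqslant (A-1)\nm{w} + D\nm{s} \leqslant A\nm{w}$. So the
maximum is attained at $(A,J)$, which proves the first item. Applying it twice
gives the second.

For the third, put $p = \nm{p_k}$, $q = \nm{q_k}$ and $M = AD^m$. By the first
item, the two arguments of $\mul_{k,m}(s)$ have the values $Mp + J\nm{s}$ and
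$Mq + J$. So we must show that $(a_k,b_k)$ maximizes
\[
M(ap + bq) + J(a\nm{s} + b)
\]
on $S$. The second summand lies between $0$ and $JD\nm{s} \leqslant D^m \leqslant M$.
As $S$ is separated, a point at which $ap + bq$ is not maximal therefore does no
better than $(a_k,b_k)$. If $ap + bq$ is maximal, then $a \leqslant a_k$ and
$b - b_k = (a_k - a)p/q \leqslant (a_k - a)\nm{s}$. Hence
$a\nm{s} + b \leqslant a_k\nm{s} + b_k$.
\end{proof}

The summands that do not depend on $s$ and $s'$ disappear when we take
differences. We therefore encode a polynomial by a pair of terms.

\begin{lemma}
\label{lem:encoding}
Given $P \in \ZZ[v_0,\dots,v_n]$, one can compute terms $s,t$ and numbers
$i,j \in \NN$ such that every separated exponent set satisfies
\[
\nm{s} - \nm{t} = (D-1)\,(AJ)^i\,J^j\,P(a_0,\dots,a_n)
\]
\end{lemma}

\begin{proof}
In this situation we say that $\pi = (s,t)$ encodes $P$ at level $(i,j)$, and we
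write $\nm{\pi} = \nm{s} - \nm{t}$. Apply $\add_m$ and $\mul_{k,m}$ to pairs
componentwise, using in both components the same $m$, namely the largest height of
an argument plus two. \Cref{lem:arith} gives
\[
\nm{\add(\pi,\pi')} = AJ\nm{\pi} + J\nm{\pi'} \qquad\quad
\nm{\mul_k(\pi)} = a_kJ\nm{\pi}
\]
The pair $(\dd(x),x)$ encodes $1$ at level $(0,0)$. Suppose that $\pi$ encodes
$P$ at level $(i,j)$. Swapping its components encodes $-P$, and $\mul_k(\pi)$
encodes $v_kP$ at level $(i,j+1)$. The pairs $\add(\pi,(x,x))$ and
$\add((x,x),\pi)$ encode $P$ at levels $(i+1,j)$ and $(i,j+1)$, so levels can be
raised at will. Given encodings $\pi$ of $P$ and $\pi'$ of $P'$, we may thus
assume that their levels have the form $(i,j+1)$ and $(i+1,j)$. Then
$\add(\pi,\pi')$ encodes $P + P'$ at level $(i+1,j+1)$. These operations generate
all of $\ZZ[v_0,\dots,v_n]$.
\end{proof}

\begin{definition}
\label{def:rule}
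For $H \in \ZZ[z_1,\dots,z_n]$ let $s$ and $t$ be the terms that
\Cref{lem:encoding} yields for
\[
P = 1 - 2\,H(v_0 - 2v_1,\ v_1 - 2v_2,\ \dots,\ v_{n-1} - 2v_n)^2
\]
Put $N = \max(\hgt(s),\hgt(t)) + 2$, $g = \ff(x,\dd^2(x))$ and
$g' = \ff(\dd(x),\dd^2(x))$. The only rule of the \textup{TRS} $\xR_H$ is
\[
\ell = \ff(\dd^N(g),s) \;\to\; \ff(\dd^N(g'),t) = r
\]
\end{definition}

By the first item of \Cref{lem:arith}, every separated exponent set satisfies
\begin{equation}
\label{eq:rule}
\nm{\ell} - \nm{r} = AD^N(\nm{g} - \nm{g'}) + J(\nm{s} - \nm{t})
\end{equation}
If $J = 0$, the encoding carries no information. The terms $g$ and $g'$ are there
to exclude this case.

\begin{lemma}
\label{lem:degenerate}
No interpretation over $\KK$ with $J = 0$ orients $\ell \to r$.
\end{lemma}

\begin{proof}
We show $[r] - [\ell] \succ 0$. First let $D = 1$. Then
$f = \alpha x + \beta y + \gamma$, where $\alpha,\beta \geqslant 1$ by
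monotonicity. Put $\theta = \alpha + \beta$. For every term $w$ the slope of
$[w]$ is positive and at most $\theta^{\hgt(w)}$. The slope of $[g'] - [g]$ is
$\alpha(\theta - 1) \geqslant 1$. So the slope of $[r] - [\ell]$ is at least
$\alpha\theta^N - \beta\theta^{N-2} > 0$.

Now let $D \geqslant 2$. By \Cref{lem:degree}, $[\dd(x)] \geqslant x + \delta$
for all large $x \in \KK$. For these $x$ monotonicity gives
$[g'] \geqslant [g] + \delta$, so $[g'] - [g] \succ 0$. Put $X = [\dd^N(g)]$ and
$Y = [\dd^N(g')]$. \Cref{lem:diff} with $G = [\dd^N(x)]$ shows that
$Y - X \succ 0$ and $\deg(Y - X) \geqslant D^N - 1$. A second application, with
$G = x^A$, gives
\[
Y^A - X^A \succ 0 \qquad\text{and}\qquad
\deg(Y^A - X^A) \geqslant (A-1)\deg Y + D^N - 1
\]
Since $J = 0$, we have $f = cx^A + f_1$ for a constant $c \neq 0$ and a
polynomial $f_1$ of degree less than $A$ in $x$. Here $c > 0$, because $f(x,0)$
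is non-negative on $\KK_{\geqslant 0}$. Now
\[
[r] - [\ell] = c\,(Y^A - X^A) + f_1(Y,[t]) - f_1(X,[s])
\]
We have $\deg X \leqslant \deg Y$, and $[s]$ and $[t]$ have degree at most
$D^{N-2}$. So the last two summands have degree at most
$(A-1)\deg Y + D^{N-1}$. As $D, N \geqslant 2$ implies $D^{N-1} < D^N - 1$, the
first summand dominates.
\end{proof}

Conversely, every zero of $H$ can be stored in an exponent set that does not
distinguish $g$ from $g'$. We place the points close to a parabola.

\begin{lemma}
\label{lem:parabola}
If $z \in \RR^n$ is a zero of $H$, then $\nm{\ell} > \nm{r}$ for some exponent
set $S$ that contains $(1,0)$ and $(0,1)$. If $z \in \ZZ^n$, we can take
$S \subseteq \NN^2$.
\end{lemma}

\begin{proof}
For a large multiple $L$ of $4^n$ define
\[
\alpha_n = 2^{1-n}L \qquad
\alpha_{k-1} = 2\alpha_k + z_k \quad (1 \leqslant k \leqslant n) \qquad
\beta_k = (3 - 4^{-k})L \quad (0 \leqslant k \leqslant n)
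\]
and
\[
S = \{(\alpha_0,\beta_0),\dots,(\alpha_n,\beta_n),\ (0,3L),\ (1,0),\ (0,1)\}
\]
The differences $\alpha_k - 2^{1-k}L$ do not depend on $L$. So for large $L$ this
is an exponent set, and it lies in $\NN^2$ if $z \in \ZZ^n$.

Let $L \to \infty$. After division by $L$, the last two points of $S$ tend to the
origin. The others tend to the points $(2\tau, 3 - \tau^2)$ with
$\tau = 1, 2^{-1}, \dots, 2^{-n}, 0$, in this order. Hence $A/L \to 2$ and
$D/L \to 4$. From $\nm{p_0} = D$ and
$A\nm{p_k} \leqslant \nm{p_{k+1}} \leqslant A\nm{p_k} + D$ we get
$\nm{p_k}/L^{k+1} \to 4 \cdot 2^k$. Since $\nm{q_k}/L^{k+1} \to 4^{k+1}$, it
follows that $\nm{q_k}/\nm{p_k} \to 2^k$. The values of
$(a\nm{p_k} + b\nm{q_k})/(L\nm{p_k})$ on $S$ therefore tend to $0$ for the last
two points, and to
\[
2\tau + 2^k(3 - \tau^2) = 3 \cdot 2^k + 2^{-k} - 2^k(\tau - 2^{-k})^2
\]
for the others. The unique largest limit belongs to $\tau = 2^{-k}$. So for large
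$L$ we have $(a_k,b_k) = (\alpha_k,\beta_k)$ for $0 \leqslant k \leqslant n$, and
the gap between the maximum of $a\nm{p_k} + b\nm{q_k}$ and its other values tends
to infinity. The same holds for the form $a$ and the point $(\alpha_0,\beta_0)$.

Fix $L$ so large that $S$ is separated, $a_k = \alpha_k$ for all $k \leqslant n$,
and $J = \beta_0 = 2L$. Then $a_{k-1} - 2a_k = z_k$, so $P(a_0,\dots,a_n) = 1$,
and $\nm{s} > \nm{t}$ by \Cref{lem:encoding}. Every point $(a,b) \neq (0,3L)$ of
$S$ has $b \leqslant 3L - 1$, and hence $aD + bD^2 \leqslant 3LD^2$. This shows
$\nm{g} = \nm{g'} = 3LD^2$. Now \eqref{eq:rule} gives $\nm{\ell} > \nm{r}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\KK \in \{\NN,\QQ,\RR\}$. The \textup{TRS} $\xR_H$ is polynomially
terminating over $\KK$ if and only if $H$ has a zero in $\ZZ^n$.
\end{theorem}

\begin{proof}
Suppose that $H$ has an integer zero, and take $S \subseteq \NN^2$ from
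\Cref{lem:parabola}. The polynomial $f = \sum_{(a,b) \in S} x^ay^b$ is plain, and
$[\ell] - [r] \succ 0$ by \Cref{lem:degree}. So \Cref{lem:shift} applies.

Conversely, suppose that an interpretation over $\KK$ orients the rule. Its
exponent set lies in $\NN^2$ and is thus separated. \Cref{lem:degenerate} gives
$J \geqslant 1$ and hence $D \geqslant 2$. \Cref{lem:degree} gives
$\nm{\ell} \geqslant \nm{r}$. Since $\nm{g} \leqslant \nm{g'}$, equation
\eqref{eq:rule} implies $\nm{s} \geqslant \nm{t}$. By \Cref{lem:encoding} this
means $P(a_0,\dots,a_n) \geqslant 0$. So the integer
$H(a_0 - 2a_1,\dots,a_{n-1} - 2a_n)$ is $0$.
\end{proof}

\begin{corollary}
\label{cor:main}
Over each of $\NN$, $\QQ$ and $\RR$, polynomial termination is undecidable for
single rules built from one binary function symbol and one variable.
\end{corollary}

\begin{proof}
Combine \Cref{thm:main} with \Cref{lem:H10}.
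\end{proof}

The interpretation constructed in the proof has coefficients in $\NN$, and so has
$[\ell] - [r] - 1$. The corollary therefore also holds if negative coefficients
are forbidden, or if polynomials are compared coefficient by coefficient.

A TRS is \emph{$\omega$-terminating} if it is oriented by strictly increasing
functions on $\NN$, which need not be polynomials. This property implies
termination, and it is the one next to polynomial termination in the termination
hierarchy~\cite{GMOZ97}.

\begin{lemma}
\label{lem:omega}
If $H$ has a real zero then $\xR_H$ is $\omega$-terminating.
\end{lemma}

\begin{proof}
Take $S$ from \Cref{lem:parabola} and interpret $\ff$ by
$\psi(x,y) = \lfloor \sum_{(a,b) \in S} x^ay^b \rfloor$, where $0^0 = 1$. This
function is $x + y$ plus a weakly increasing function from $\NN^2$ to $\NN$, so
it is strictly increasing in both arguments. By induction, every term $w$ is
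interpreted by a function of order $\Theta(x^{\nm{w}})$. Hence there is a
$c \in \NN$ such that the value of $\ell$ exceeds that of $r$ for all
$x \geqslant c$. Then $\psi(x+c,y+c) - c$ orients the rule on all of $\NN$.
\end{proof}

\begin{corollary}
\Cref{cor:main} remains true when restricted to $\omega$-terminating rules. \qed
\end{corollary}

Any larger arity will do as well.

\begin{corollary}
\label{cor:arity}
Let $\fh$ be a symbol of arity $k \geqslant 2$. Over each of $\NN$, $\QQ$ and
$\RR$, polynomial termination is undecidable for single rules built from $\fh$
and one variable.
\end{corollary}

\begin{proof}
Replace $\ff(w,w')$ by $\fh(w,w',\dots,w')$ throughout $\xR_H$. If a polynomial
$h$ orients the new rule, then $h(x,y,\dots,y)$ is monotone and orients $\xR_H$,
so $H$ has an integer zero. Conversely, given an integer zero, let $f'$ be the
translated polynomial from the proof of \Cref{thm:main}. As $f$ contains
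$y^{3L}$, the coefficient of $y$ in $f'$ is at least the shift $c$, and we may
take $c \geqslant k$. Then $f'(x_1,x_2) - (k-2)x_2 + x_3 + \dots + x_k$ is plain
and orients the new rule.
\end{proof}

\section{Linear Termination with One Symbol}
\label{sec:linear}

The previous section relies on unbounded degrees. A linear interpretation of a
$k$-ary symbol offers just $k$ slopes as unknowns. All of them can be used, even
without auxiliary symbols or further variables.

\begin{theorem}
\label{thm:linear}
For every $k \geqslant 2$ the following problems are many-one equivalent.
\begin{enumerate}
\item
Is a given rule, built from one $k$-ary symbol and one variable, oriented by a
linear interpretation over $\NN$?
\item
Does a given $P \in \ZZ[v_1,\dots,v_k]$ take a positive value on $\NN_+^k$?
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\fh$ be the symbol. Its linear interpretations over $\NN$ are the
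polynomials $c_0 + c_1x_1 + \dots + c_kx_k$ with $c_0 \in \NN$ and
$\vec c = (c_1,\dots,c_k) \in \NN_+^k$. Define $I_t \in \ZZ[v_1,\dots,v_k]$ by
$I_x = 0$ and $I_{\fh(t_1,\dots,t_k)} = 1 + v_1I_{t_1} + \dots + v_kI_{t_k}$.
Induction on $t$ gives
\[
[t] = x + I_t(\vec c\,)\,\bigl((c_1 + \dots + c_k - 1)x + c_0\bigr)
\]
So $\ell \to r$ is oriented exactly if $c_0 > 0$ and
$(I_\ell - I_r)(\vec c\,) > 0$. This reduces the first problem to the second.

For the converse, consider the set of all polynomials $I_s - I_t$. It contains
$0$ and $1$ and is closed under negation. With $P_1,\dots,P_k$ it contains
$v_1P_1 + \dots + v_kP_k$, as we see by applying $\fh$ to both sides. In
particular it is closed under multiplication by power products of
$v_1,\dots,v_k$. If it contains $MP$ and $M'P'$ for power products $M$ and $M'$,
then it also contains
\[
v_1(v_2M'MP) + v_2(v_1MM'P') = v_1v_2MM'(P + P')
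\]
So for every $P$ we can compute terms $\ell$ and $r$ such that $I_\ell - I_r$ is
$P$ times a power product. A final multiplication by $v_1$ ensures that $\ell$ is
not a variable. Power products are positive on $\NN_+^k$, so $\ell \to r$ can be
oriented exactly if $P$ takes a positive value there.
\end{proof}

\begin{corollary}
For every $k \geqslant 9$, linear termination over $\NN$ is undecidable for
single rules built from one $k$-ary symbol and one variable.
\end{corollary}

\begin{proof}
By Matiyasevich's nine unknowns theorem (see \cite{J82}) it is undecidable
whether a given $H \in \ZZ[z_1,\dots,z_9]$ has a zero in $\NN^9$. Apply
\Cref{thm:linear} to $P = 1 - H(v_1 - 1,\dots,v_9 - 1)^2$.
\end{proof}

Any reduction in the number of unknowns carries over to the arity; a recent
preprint of Sun~\cite{S26} obtains eight. On the other hand, an algorithm for
$k = 2$ would decide Diophantine equations in two unknowns. To our knowledge it
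is open whether this is possible.

\section{Decidability for One String Rewrite Rule}
\label{sec:strings}

We finally show that the binary symbol in \Cref{cor:main} cannot be replaced by
any number of unary ones. A string $c_1 \cdots c_m$ stands for the term
$c_1(\cdots c_m(x) \cdots)$, and $|w|_c$ is the number of occurrences of the
letter $c$ in $w$. In an interpretation every letter $c$ satisfies
$[c] \succ 0$ and $\deg [c] \geqslant 1$. If $[c]$ is linear, its slope is at
least $1$ and its constant part is non-negative.

Let $\ell \to r$ be a string rewrite rule. In two cases it is easily oriented
over every $\KK$. If $|\ell|_c > |r|_c$ for some $c$, interpret $c$ by $x+1$ and
all other letters by $x$. Otherwise call $c$ \emph{balanced} if
$|\ell|_c = |r|_c$, and \emph{surplus} if $|\ell|_c < |r|_c$. Erasing the surplus
letters turns $\ell$ and $r$ into strings of equal length. Suppose that these
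differ, let $i$ be the last position where they do, and let $b$ be the letter of
the first string at this position. Interpret $b$ by $2x+1$, the other balanced
letters by $2x$, and the surplus letters by $x$. Then
$[\ell] - [r] \geqslant 2^{i-1} - (2^{i-1} - 1) = 1$.

In the remaining case we have
\begin{equation}
\label{eq:string}
\ell = u_0\,b_1\,u_1 \cdots b_m\,u_m \qquad\quad
r = w_0\,b_1\,w_1 \cdots b_m\,w_m
\end{equation}
where $b_1,\dots,b_m$ are balanced letters, not necessarily distinct, and the
$u_i$ and $w_i$ are strings of surplus letters.

\begin{definition}
Let $B = \{b_1,\dots,b_m\}$ and take an indeterminate $y_b$ for every $b \in B$.
For a surplus letter $e$ put
\[
P_e = \sum_{i=0}^m \bigl(|u_i|_e - |w_i|_e\bigr)\,y_{b_1} \cdots y_{b_i}
\]
\end{definition}

\begin{lemma}
\label{lem:criterion}
A rule of the form \eqref{eq:string} is polynomially terminating over $\KK$ if
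and only if there is a surplus letter $e$ such that
\begin{enumerate}
\item
$P_e(\nu) \geqslant 0$ for some $\nu \in \NN_+^B$, or
\item
$\KK \neq \NN$ and $P_e(\sigma) > 0$ for some $\sigma \in \RR_{\geqslant 1}^B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with sufficiency. Letters outside $B \cup \{e\}$ are interpreted by $x$.
Under the second condition we may take $\sigma$ rational, by continuity. With
$[b] = \sigma_bx$ and $[e] = x+1$ we get $[\ell] - [r] = P_e(\sigma)$, and we
choose this number as $\delta$.

Under the first condition take the plain polynomials $[b] = (x+1)^{\nu_b} - 1$
and $[e] = 2x + 1 + \varepsilon$, where $\varepsilon \in \{-1,1\}$. By
\Cref{lem:shift} it suffices to achieve $[\ell] - [r] \succ 0$. We compute in the
coordinate $z = x+1$, in which $b$ acts as $z^{\nu_b}$ and $e$ as
$2z + \varepsilon$. The two sides have the same degree, and the ratio of their
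leading coefficients is $2^{P_e(\nu)}$. This settles the case $P_e(\nu) > 0$.

Let $P_e(\nu) = 0$, and erase all letters that act as the identity. The two sides
now consist of the same sequence of balanced letters, with blocks of $e$'s
before, between and after them. Corresponding blocks do not all have equal
length, as $e$ is surplus. Nor can the leftmost blocks be the only ones to
differ, as $P_e(\nu) = 0$. So the two sides have the form $\ell'\,b\,e^i\,w$ and
$r'\,b\,e^j\,w$ with $i \neq j$ and $\nu_b \geqslant 2$. The string $b\,e^i$ acts
as $(2^iz + \varepsilon(2^i - 1))^{\nu_b}$. Because $\nu_b \geqslant 2$, only the
leading monomial of $[\ell']$ affects the two highest coefficients of
$\ell'\,b\,e^i$, which therefore acts as
\[
C\,\bigl(z^E + \varepsilon E\,(1 - 2^{-i})\,z^{E-1}\bigr) + O(z^{E-2})
\]
for some $C > 0$ and $E \geqslant 2$. The same formula holds for $r'\,b\,e^j$
with $j$ in place of $i$. The numbers $C$ and $E$ are the same, since $[\ell]$
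and $[r]$ have the same leading term. We choose $\varepsilon$ such that
$\varepsilon(2^{-j} - 2^{-i}) > 0$. Composing with $[w]$ then gives
$[\ell] - [r] \succ 0$.

For necessity, suppose that an interpretation over $\KK$ orients the rule and
that the first condition fails for all $e$. From $\deg [\ell] \geqslant \deg [r]$
it follows that every surplus letter is linear, say $[e] = \lambda_ex + c_e$ with
$\lambda_e \geqslant 1$ and $c_e \geqslant 0$. So the two sides have equal
degree. With $\nu_b = \deg [b]$, the ratio of their leading coefficients is
$\prod_e \lambda_e^{P_e(\nu)}$. This ratio is at least $1$ and all exponents are
negative, so $\lambda_e = 1$ for all $e$. Consequently
$\kappa_i = [u_i] - [w_i] = \sum_e c_e(|u_i|_e - |w_i|_e)$ is a constant.

Let $T$ be a new indeterminate. Let $\sigma_b$ be the slope of $[b]$ if $[b]$ is
linear, and $\sigma_b = T$ otherwise. Define $Q_i \in \RR[T]$ by $Q_m = \kappa_m$
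and $Q_{i-1} = \kappa_{i-1} + \sigma_{b_i}Q_i$, so that
$Q_0 = \sum_e c_eP_e(\sigma)$. Further put $U_i = [u_i\,b_{i+1} \cdots b_m\,u_m]$,
$W_i = [w_i\,b_{i+1} \cdots b_m\,w_m]$ and $\Delta_i = U_i - W_i$. Then
\[
\Delta_m = \kappa_m \qquad\quad
\Delta_{i-1} = \kappa_{i-1} + [b_i](U_i) - [b_i](W_i)
\]
We claim that $\Delta_i$ and $Q_i$ are either the same constant, or both
non-constant with leading coefficients of the same sign. This holds for $i = m$.
It passes from $i$ to $i-1$ if $[b_i]$ is linear, since the two recursions then
agree, and also if $\Delta_i = Q_i = 0$. Otherwise \Cref{lem:diff} shows that
$[b_i](U_i) - [b_i](W_i)$ is non-constant and that its leading coefficient has
the same sign as that of $\Delta_i$. The same is true of $TQ_i$, which proves the
claim.

Since $\Delta_0 = [\ell] - [r] \succ 0$, we obtain $Q_0 \succ 0$. Substituting a
large integer for $T$ gives $P_e(\sigma) > 0$ for some $e$. If $\KK = \NN$ then
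$\sigma \in \NN_+^B$, contradicting the failure of the first condition. So the
second condition holds.
\end{proof}

\begin{example}
For the rule $b\,e^4\,b \to e^4\,b\,b\,e$ we get $P_e = -(y_b - 2)^2$. So the
rule is polynomially terminating over each $\KK$. The necessity argument shows
that $[b]$ must have degree exactly two.
\end{example}

\begin{theorem}
\label{thm:strings}
Over each of $\NN$, $\QQ$ and $\RR$, polynomial termination of a single string
rewrite rule is decidable.
\end{theorem}

\begin{proof}
It remains to decide the conditions of \Cref{lem:criterion}. The second is a
first-order statement about the ordered field of reals, and thus decidable by
Tarski's theorem~\cite{T51}. For the first, consider any polynomial
\[
P = k_0 + k_1y_1 + k_2y_1y_2 + \dots + k_my_1 \cdots y_m
\]
with integer coefficients, in which the indeterminates $y_1,\dots,y_m$ need not
be distinct. We decide whether $P \geqslant 0$ has a solution in positive
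integers. This is trivial for constant $P$, so assume $m \geqslant 1$ and
$k_m \neq 0$. If $k_m > 0$, a large common value for all indeterminates is a
solution. If $k_m < 0$, put $K = |k_0| + \dots + |k_{m-1}|$. On positive integers
we have $P \leqslant (K - y_m)\,y_1 \cdots y_{m-1}$, so every solution satisfies
$y_m \leqslant K$. Substituting the values $1,\dots,K$ for this indeterminate
gives finitely many polynomials of the same form in fewer indeterminates, and we
proceed recursively.
\end{proof}

Together with \Cref{cor:arity} this settles the one-rule problem for all
signatures without constants.

\begin{corollary}
Let $\mathcal{F}$ be a finite signature without constants and
$\KK \in \{\NN,\QQ,\RR\}$. Polynomial termination over $\KK$ is decidable for
single rules over $\mathcal{F}$ if and only if all symbols of $\mathcal{F}$ are
unary. \qed
\end{corollary}

\end{document}
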